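\documentclass[runningheads, envcountsame, a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\mathsf{dist}}

\begin{document}

\title{Sorting Networks: Surviving Extra Comparators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Adding a comparator to a sorting network can stop it from sorting, even when
  all comparators are standard. This paper asks what it costs to build a
  network on $n$ channels that sorts no matter which standard comparators are
  inserted into it, and where. De Bruijn showed in 1974 that sorting networks
  of adjacent comparators have this property, but their size is at least
  $n(n-1)/2$. We give an explicit construction of size $O(n\log^3 n)$. We also
  prove that size $\Omega(n(\log n/\log\log n)^2)$ is necessary, which is
  asymptotically more than for ordinary sorting, and that the optimal depth is
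  $\Theta(n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Several proofs of optimality for small sorting networks reduce their search
space by \emph{adding} comparators. Bundala and Z\'avodn\'y~\cite{BZ} saturate
the first two layers of a network. Codish, Cruz-Filipe and
Schneider-Kamp~\cite{EndGame} co-saturate the last two, and their work was
continued in~\cite{BackAgain}. Such additions need to be justified, because an
extra comparator can do harm. It follows from~\cite{EndGame} that anything may
be inserted just before the last layer of a sorting network. One layer earlier
this already fails (Example~\ref{ex:break}).

In this work we turn the problem around: which networks can absorb
\emph{every} addition? We call a sorting network \emph{insertion-proof} if it
still sorts after any number of comparators are inserted at any points of its
sequence of comparators. Throughout, all comparators are standard, that is,
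they send the smaller value to the channel with the smaller index.

We know of little earlier work on this question. Knuth~\cite[Exercise
5.3.4.21]{Knuth} observes that one insertion can break a sorting network.
De Bruijn~\cite{deBruijn} proves that a sorting network is insertion-proof if
all its comparators connect adjacent channels; such a network has at least
$n(n-1)/2$ comparators. We are not aware of a subquadratic construction, nor of
a lower bound beyond those that hold for all sorting networks. Research on
fault-tolerant networks~\cite{LMP,Piotrow,YaoYao} deals with a different
situation, where the comparators of the network itself may fail.

We show that the smallest insertion-proof network on $n$ channels has size
\[
  \Omega\bigl(n(\log n/\log\log n)^2\bigr)
  \qquad\text{and}\qquad O(n\log^3 n).
\]
Thus quadratic size is far from necessary, while the size $O(n\log n)$ of the
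networks of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS} is unattainable. For
depth, adjacent comparators are optimal up to a constant factor: at least
$(n-3)/12$ layers are needed. If only $t$ comparators may be inserted, where
$1\le t\le n^2$, then the optimal depth lies between $\Omega(\sqrt t)$ and
$O(\sqrt t\log n)$.

The usual ways of analyzing a network do not apply here, since an insertion can
destroy a relation between two channels as soon as it is established. The only
lasting progress is that, on a binary input, the number of ones on the first
$p$ channels never increases. An adversary can therefore dodge any comparator,
but pays for this by moving ones forward. Our construction makes dodging
expensive at all scales at once, and our lower bound shows that a small network
leaves some scale at which it is cheap. These two arguments lead to
Theorems~\ref{thm:upper} and~\ref{thm:lower}, our main results.

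\section{Preliminaries on Networks and Insertions}
\label{sec:prelim}

A \emph{comparator} is a pair of channels $(i,j)$ with $i<j$; it exchanges
their values if the one on $i$ is larger. A \emph{network} of \emph{size} $M$
is a sequence $C=c_1;\ldots;c_M$ of comparators. A \emph{layer} is a sequence
of comparators without common channels, and the \emph{depth} of $C$ is the
least number of consecutive layers into which it can be cut. An
\emph{extension} of $C$ is a network on the same channels that has $C$ as a
subsequence, and $C$ is \emph{insertion-proof} if all its extensions are
sorting networks. By the zero-one principle~\cite{Knuth} we only need inputs in
$\{0,1\}^n$, which we call \emph{words}. Networks are monotone: if $x\le y$
bitwise, then $C(x)\le C(y)$ bitwise. We assume $n\ge2$, and logarithms are to
base~$2$.

It is convenient to set $x_i=0$ for $i\le0$ and $x_i=1$ for $i>n$. For an
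integer $p$, let $U_x(p)$ be the number of ones of $x$ on channels $i\le p$,
and $Z_x(p)$ the number of zeros on channels $i>p$. If $x$ has $k$ zeros on the
channels $1,\ldots,n$, then
\begin{equation}\label{eq:UZ}
  Z_x(p)-U_x(p)=k-p ,
\end{equation}
and $x$ is sorted if and only if $U_x(k)=0$. We write $y\preceq x$ if $x$ and
$y$ have the same number of zeros and $U_y\le U_x$. A comparator takes $x$ to a
word $y\preceq x$ with $U_y\ge U_x-1$.

\begin{definition}
  A word $x$ \emph{satisfies} $(i,j)$ if $x_i\le x_j$. A \emph{run} of
  $c_1;\ldots;c_M$ is a sequence of words
  $x^0\succeq x^1\succeq\cdots\succeq x^M$ such that $x^t$ satisfies $c_t$ for
  $1\le t\le M$.
\end{definition}

\begin{lemma}\label{lem:runs}
  If $y\preceq x$, then some network takes $x$ to $y$ using at most as many
  comparators as $x$ has ones. For every run of $C$, some extension of $C$
  takes its first word to its last. The network $C$ is insertion-proof if and
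  only if all its runs end in sorted words.
\end{lemma}
\begin{proof}
  If $y\preceq x$, then the $r$-th one of $y$ does not precede the $r$-th one
  of $x$. Starting with the last one, we move each one of $x$ to its place in
  $y$ by at most one comparator. Given a run, we insert before $c_t$ the
  comparators that take $x^{t-1}$ to $x^t$, after which $c_t$ does nothing.
  Conversely, given an extension and an input, the input and the words just
  after $c_1,\ldots,c_M$ form a run. If this run ends in a sorted word, then
  the output is sorted.\qed
\end{proof}

We use two simple operations. The \emph{mirror image} of a word $x$ is given by
$x^*_i=1-x_{n+1-i}$, and that of $(i,j)$ is $(n+1-j,n+1-i)$. Since
$U_{x^*}(p)=Z_x(n-p)$, mirroring takes runs to runs. Next, consider a
\emph{window} of consecutive channels, and a run, on this window, of those
comparators of $C$ that lie inside it. \emph{Padding} its words with zeros
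before the window and ones after it satisfies all other comparators. Repeating
words as needed, we obtain a run of $C$.

\begin{lemma}[de Bruijn~\cite{deBruijn}]\label{lem:deBruijn}
  If all comparators of $C$ have the form $(i,i+1)$ and $C$ sorts $x$, then
  every extension of $C$ sorts $x$.
\end{lemma}
\begin{proof}
  The comparator $(i,i+1)$ replaces $U(i)$ by
  $\lfloor (U(i-1)+U(i+1))/2\rfloor$ and leaves the other values of $U$
  unchanged, so it preserves $\preceq$. By induction, every run from $x$ has
  $x^t\preceq(c_1;\ldots;c_t)(x)$.\qed
\end{proof}

\begin{example}\label{ex:break}
  By~\cite{EndGame}, every comparator in the last layer of a sorting network
  either connects adjacent channels or never exchanges its inputs. Hence, by
  Lemma~\ref{lem:deBruijn}, insertions just before that layer are harmless. Now
  take the sorting network $(1,3);(2,4);(1,4);(2,3);(1,2);(3,4)$
  from~\cite[Fig.~2]{EndGame}, and insert $(1,2)$ before its last two layers.
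  The result takes $1010$ to $0101$.
\end{example}

Being insertion-proof may depend on the order in which independent comparators
are listed. Requiring it for all such orders changes the optimal size by a
factor of at most two. Indeed, between two consecutive independent comparators
we can insert one that shares a channel with each, and this fixes the order.

\section{A Small Insertion-Proof Network}
\label{sec:upper}

In this section we construct a network that halves the quantity
$\max_p U(p)Z(p)$ in every run. We allow comparators $(i,j)$ with $i\le0$ or
$j>n$. Every word satisfies them, so they can be deleted at the end.

Our building block is the first layer of the balanced merging network of Dowd
et al.~\cite{DPRS}, listed from the outside in. For an integer $p$ and
$w\ge1$, the \emph{flip} $\Phi(p,w)$ is the layer
\[
  (p-w+1,\,p+w);\ (p-w+2,\,p+w-1);\ \ldots;\ (p,\,p+1).
\]

\begin{lemma}\label{lem:flip}
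  If a run of $\Phi(p,w)$ leads from $x$ to $y$, then
  $2U_y(p)\le U_x(p-w)+U_x(p+w)$.
\end{lemma}
\begin{proof}
  Let $x^0,\ldots,x^w$ be the run, and put
  $a_s=U_{x^s}(p-w+s)+U_{x^s}(p+w-s)$. If $(i,j)$ is the $s$-th comparator, then
  \[
    a_s=U_{x^s}(i-1)+U_{x^s}(j)+x^s_i-x^s_j
       \le U_{x^{s-1}}(i-1)+U_{x^{s-1}}(j)=a_{s-1}.
  \]
  Hence $a_w\le a_0$.\qed
\end{proof}

\begin{example}
  The network $(1,4);(2,3);(1,2);(3,4);(2,3)$ consists of four flips. On words
  with two ones they guarantee, in turn, $U(2)\le1$, $U(1)=0$, $U(3)\le1$ and
  $U(2)=0$. With a single one they give $U(2)=0$ and then $U(3)=0$, and with
  three ones $U(2)\le1$ and then $U(1)=0$. So this network is insertion-proof,
  whereas six adjacent comparators would be needed.
\end{example}

We arrange flips of all widths on both sides of one channel, the \emph{hub}. A
zero on the hub then spreads to ever longer windows before it, and a one to
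ever longer windows after it, unless the adversary keeps paying to prevent
this. The flips are scheduled by a binary counter, as in the oblivious
simulation of Pippenger and Fischer~\cite{PF}.

\begin{definition}
  Let $\lambda=\lceil\log 9n\rceil$ and $Q=1000\lambda$. A \emph{pass} consists
  of \emph{steps} $\tau=1,\ldots,Qn$. The hub of step $\tau$ is
  $h=n+1-\lceil\tau/Q\rceil$. For each $\ell=0,\ldots,\lambda-1$ such that
  $2^\ell$ divides $\tau$, in increasing order, the step applies
  \[
    \Phi(h-2^\ell,\,2^\ell);\ \Phi(h-1+2^\ell,\,2^\ell).
  \]
\end{definition}

Each value of $\ell$ contributes at most $2Qn$ comparators, so a pass has size
at most $2000\,n\lambda^2$.

Fix a run of a pass. A \emph{moment} is a point before, between or after the
comparators of a step; it has a current word and a current hub $h$. At each
moment we define
\begin{align*}
  f_\ell&=U(h-2^\ell), & \alpha_\ell&=U(h)-f_\ell,\\
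  g_\ell&=U(h-1+2^\ell), & \beta_\ell&=2^\ell+U(h-1)-g_\ell .
\end{align*}
Thus $\alpha_\ell$ counts the ones on the $2^\ell$ channels ending at $h$, and
$\beta_\ell$ counts the zeros on the $2^\ell$ channels starting at $h$. Since
$h$ never increases, none of $f_\ell$, $g_\ell$, $U(h)$ and $U(h-1)$ ever
increases. An \emph{$\ell$-segment} is a set of steps of the form
$\{a2^\ell+1,\ldots,(a+1)2^\ell\}$.

\begin{lemma}\label{lem:hub}
  Let $1\le r\le\lambda$, and consider a range of $T>0$ consecutive steps that
  is a union of $r$-segments. Suppose that over this range, for every $\ell<r$,
  $f_\ell$ decreases by at most $F$ and $g_\ell$ by at most $F'$. Then at some
  moment in the range
  \[
    \alpha_r\le 2^{r+1}rF/T\qquad\text{or}\qquad\beta_r\le 2^{r+1}rF'/T .
  \]
\end{lemma}
\begin{proof}
  Suppose first that at least half of the steps start with a zero on the hub.
  For a step $\tau$, let $\Delta_\ell(\tau)$ be the decrease of $f_\ell$ over
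  the $\ell$-segment containing $\tau$. The last step of this segment contains
  the flip $\Phi(h-2^\ell,2^\ell)$. Let $s_{\ell+1}$ and $s'_{\ell+1}$ be the
  moments just before and just after this flip, and let $s_0$ be the start of
  step $\tau$. Then $s_\ell$, $s_{\ell+1}$ and $s'_{\ell+1}$ occur in this
  order, and all lie in the $\ell$-segment of $\tau$. Writing the moment as a
  superscript, Lemma~\ref{lem:flip} gives
  \[
    \alpha_{\ell+1}^{s_{\ell+1}}
    \le 2\bigl(U(h)^{s_{\ell+1}}-f_\ell^{s'_{\ell+1}}\bigr)
    \le 2\bigl(\alpha_\ell^{s_\ell}+\Delta_\ell(\tau)\bigr).
  \]
  If $\tau$ starts with a zero on the hub, then $\alpha_0^{s_0}=0$, and so
  \[
    \alpha_r^{s_r}\le\sum_{\ell<r}2^{r-\ell}\Delta_\ell(\tau).
  \]
  An $\ell$-segment has $2^\ell$ steps, so the sum of the right-hand side over
  all steps in the range is at most $2^r rF$. It is therefore at most
  $2^{r+1}rF/T$ for one of the steps that start with a zero on the hub.

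  Otherwise, at least half of the steps start with a one on the hub, that is,
  with $\beta_0=0$. Define the moments using the flips
  $\Phi(h-1+2^\ell,2^\ell)$, and $\Delta_\ell$ using $g_\ell$. Now
  Lemma~\ref{lem:flip} gives
  \[
    \beta_{\ell+1}^{s_{\ell+1}}
    \le 2\bigl(2^\ell+U(h-1)^{s_{\ell+1}}-g_\ell^{s'_{\ell+1}}\bigr)
    \le 2\bigl(\beta_\ell^{s_\ell}+\Delta_\ell(\tau)\bigr),
  \]
  and we conclude in the same way.\qed
\end{proof}

\begin{lemma}\label{lem:pass}
  Let a run of a pass lead from $x$ to $y$, where $x$ has $k$ zeros. If
  $U_x(q)Z_x(q)\le A$ for all $q$, then $U_y(p)Z_y(p)\le A/2$ for all $p\le k$.
\end{lemma}
\begin{proof}
  Suppose that $p\le k$ and that $u=U_y(p)$ and $z=Z_y(p)$ satisfy $2uz>A$.
  Then $1\le u\le z$ and $k-z<p$ by~\eqref{eq:UZ}, and $1\le p\le n-z$. Every
  word of the run has
  \begin{equation}\label{eq:product}
    U(p)\ge u,\qquad Z(p)\ge z,\qquad U(q)Z(q)<2uz\quad\text{for all }q .
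  \end{equation}
  In particular $Z(p)<2z$. For $q<p+\lceil z/2\rceil$ we have $Z(q)>z/2$, and
  hence $U(q)<4u$.

  Choose $r\le\lambda$ with $9z\le2^r<18z$. At least $500\lambda z$ consecutive
  steps have their hub in the interval $p<h\le p+\lceil z/2\rceil$. Discarding
  fewer than $2^r$ steps at each end leaves a union of $r$-segments with
  \[
    T\ge500\lambda z-36z\ge432\lambda z\ge24\,r2^r .
  \]
  In this range $0\le f_\ell<4u$, so we may take $F=4u$. By~\eqref{eq:UZ},
  $g_\ell$ differs by a constant from $Z(h-1+2^\ell)+h$. The first term lies
  between $0$ and $2z$, and $h$ decreases by less than $z$, so we may take
  $F'=3z$. By Lemma~\ref{lem:hub}, there is a moment in the range at which
  $\alpha_r\le u/3$ or $\beta_r\le z/4$.

  We show that neither is possible. For $q=h-2^r\le k-8z$ we have $Z(q)\ge8z$
  by~\eqref{eq:UZ}, so $U(q)<u/4$ by~\eqref{eq:product}. Hence
  $\alpha_r=U(h)-U(q)>3u/4$. For $q'=h-1+2^r\ge k+8z$ we have $U(q')\ge8z$, so
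  $Z(q')<u/4\le z/4$. Hence $\beta_r=Z(h-1)-Z(q')>z/4$.\qed
\end{proof}

\begin{theorem}\label{thm:upper}
  There is an insertion-proof network on $n$ channels of size at most
  $8000\,n\lceil\log 9n\rceil^3$.
\end{theorem}
\begin{proof}
  Let a \emph{round} be a pass followed by its mirror image. For the mirror
  image, Lemma~\ref{lem:pass} holds with $p\ge k$ in place of $p\le k$. The
  products $U(p)Z(p)$ never increase along a run, so each round at least halves
  their maximum. This maximum is initially at most $n^2/4$. After
  $\lceil2\log n\rceil\le2\lambda$ rounds it is therefore $0$, and
  $U(k)^2=U(k)Z(k)=0$. So every run ends in a sorted word, and
  Lemma~\ref{lem:runs} applies.\qed
\end{proof}

\section{Evading Comparators}
\label{sec:evade}

We now take the side of the adversary, who wants a run that makes little
progress. The first lemma shows that the order $\preceq$ can be ignored while
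choosing the words, at a price equal to their total variation. We write
$\dist(x,y)=\max_{0\le p\le n}|U_x(p)-U_y(p)|$. Note that words that differ in
one bit are at distance~$1$.

\begin{lemma}\label{lem:repair}
  Let $y^0,\ldots,y^M$ be words, with arbitrary numbers of zeros, such that
  $y^t$ satisfies $c_t$ for $1\le t\le M$. Let
  $V=\sum_{t=1}^M\dist(y^{t-1},y^t)$. Then $c_1;\ldots;c_M$ has a run
  $x^0,\ldots,x^M$ with $x^0=y^0$ and
  \[
    U_{x^M}(p)\ge U_{y^M}(p)-V\ge U_{y^0}(p)-2V\qquad(0\le p\le n).
  \]
  Furthermore, $x^t=x^{t-1}$ whenever $y^t=y^{t-1}$.
\end{lemma}
\begin{proof}
  Let $y^0$ have $k$ zeros. For $0\le p\le n$ define
  \[
    H_t(p)=U_{y^t}(p)-\sum_{s=1}^t\dist(y^{s-1},y^s),\qquad
    G_t(p)=\max\{0,\ p-k,\ H_t(p)\}.
  \]
  Then $H_t\le H_{t-1}$ and $G_0=H_0$, so $G_t(0)=0$ and $G_t(n)=n-k$. All
  three functions in the maximum have increments in $\{0,1\}$, and hence so
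  does $G_t$. Thus $G_t=U_{x^t}$ for a word $x^t$ with $k$ zeros, and
  $x^t\preceq x^{t-1}$. It only remains to check that $x^t$ satisfies
  $c_t=(i,j)$.

  Suppose that $x^t_i=1$ and $x^t_j=0$. The first equality gives $G_t(p)>0$ for
  $p\ge i$, and the second gives $G_t(p)>p-k$ for $p<j$, by~\eqref{eq:UZ}. So
  $G_t$ and $H_t$ agree at $i$ and at $j-1$. Then
  $H_t(i-1)\le G_t(i-1)=H_t(i)-1$ and $H_t(j)\le G_t(j)=H_t(j-1)$. This means
  that $y^t_i=1$ and $y^t_j=0$, a contradiction.\qed
\end{proof}

Next we show that evenly spread ones can be kept almost in place for a
superlinear number of comparators. We cut the network into phases and give all
channels used in a phase the same random bit. This is cheap if nearby phases
share few channels. A suitable phase length is found by counting reuses over a
tree built on time, an idea familiar from the information transfer method of
P\u{a}tra\c{s}cu and Demaine~\cite{PD}. Put
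\[
  \Lambda(W)=10^{-4}\,W\log W/\log\log W .
\]

\begin{lemma}\label{lem:hold}
  Let $W$ be sufficiently large, and let $z$ be an integer with
  $W/\log W\le z\le W$. Every network on $W$ channels of size at most
  $\Lambda(W)$ has a run, on words with $z$ ones, whose last word $x$ satisfies
  \[
    U_x(p)\ge pz/W-z/32\qquad(0\le p\le W).
  \]
\end{lemma}
\begin{proof}
  Appending comparators only makes the claim stronger, so assume that the size
  is $M=\lfloor\Lambda(W)\rfloor\ge W$. Put $\theta=z/W$,
  $G=\lceil\log^2W\rceil$, $K=G^3$ and $r=\lfloor\log W/\log K\rfloor$. Then
  $K^r\le M$ and $r\ge\log W/(7\log\log W)$.

  For $0\le\ell\le r$, cut the network into consecutive pieces of $K^\ell$
  comparators, the last of which may be shorter. Let $N_\ell$ be the number of
  pairs consisting of a piece and a channel used in it. Since $N_0=2M$, there
  is an $\ell<r$ with $N_\ell-N_{\ell+1}\le2M/r$. Put $w=K^\ell$. We call the
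  pieces for $\ell$ \emph{phases}, and those for $\ell+1$ \emph{epochs}. There
  are at most $2M/(Kw)$ epochs.

  Give each phase $P$ an independent random bit $\sigma_P$ with mean $\theta$.
  Each epoch $e$ starts from a fresh word $v_e$, defined as follows. A channel
  used in $e$ gets the bit of the first phase of $e$ that uses it. The $s$-th
  channel not used in $e$ gets
  $\lfloor s\theta\rfloor-\lfloor(s-1)\theta\rfloor$. At the start of each
  phase $P$ of $e$, we overwrite all channels used in $P$ with $\sigma_P$. Let
  $y^t$ be the current word when $c_t$ is reached; it satisfies $c_t$. Finally,
  let $y^0$ be the word with $U_{y^0}(p)=\lfloor p\theta\rfloor$, which has $z$
  ones.

  Let $a_e$ be the number of overwrites in $e$ that change a bit, and let
  $b_e=\max_{0\le p\le W}|U_{v_e}(p)-p\theta|$. The variation within $e$ is at
  most $a_e$, and passing to the next epoch $e'$ costs at most
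  $a_e+b_e+b_{e'}$. So the total variation is
  \[
    V\le1+2\sum_e a_e+2\sum_e b_e .
  \]

  An overwrite can change a bit only if an earlier phase of the same epoch used
  that channel. There are $N_\ell-N_{\ell+1}$ such overwrites, and each changes
  the bit with probability $2\theta(1-\theta)$. Hence
  $\mathbb E\sum_e a_e\le4\theta M/r$.

  To bound $b_e$, list the at most $2Kw$ channels used in $e$ in increasing
  order, and let $S_q$ be the sum of $(v_e)_i-\theta$ over the first $q$ of
  them. This is a linear combination of at most $K$ independent variables
  $\sigma_P-\theta$, with coefficients between $0$ and $2w$. Hence
  $\mathbb E S_q^2\le Kw^2$. At most $G$ values of $q$ are positive multiples
  of $2G^2w$, and the maximum of $|S_q|$ over these has expectation at most
  $\sqrt{GKw^2}=G^2w$. Allowing all $q$ adds at most $2G^2w$, and the unused
  channels add at most $1$. So $\mathbb E b_e\le4G^2w$ and
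  $\mathbb E\sum_e b_e\le8M/G$.

  Therefore, for some choice of the bits,
  \[
    V\le1+8\theta M/r+16M/G\le1+(56+16)\cdot10^{-4}z .
  \]
  Lemma~\ref{lem:repair} gives a run whose last word has
  $U(p)\ge p\theta-3-0.0144z$. This is at least $p\theta-z/32$ when $W$ is
  large.\qed
\end{proof}

\section{Implications for Optimal Size and Depth}
\label{sec:lower}

In this section we turn the runs of Section~\ref{sec:evade} into lower bounds.

\subsection{Optimal Size}

Lemma~\ref{lem:hold} by itself gives less than the usual bound
$\Omega(n\log n)$. We apply it to windows of all lengths, and must make sure
that few lengths count the same comparator. To this end we measure how much
disorder can remain near each channel.

Fix an insertion-proof network $C=c_1;\ldots;c_M$. Let $O_t$ be the set of all
outputs of extensions of $c_1;\ldots;c_t$. These sets shrink as $t$ grows, and
they are closed downwards under $\preceq$ by Lemma~\ref{lem:runs}. For
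$0\le p\le n$, let
\[
  D_t(p)=\max\{\,U_x(p)\mid x\in O_t\text{ has exactly $p$ zeros}\,\}.
\]

\begin{lemma}\label{lem:disorder}
  The following hold.
  \begin{enumerate}
  \item[(i)] $D_0(p)=\min\{p,n-p\}$, $D_M(p)=0$, and
    $D_t(p)-1\le D_{t+1}(p)\le D_t(p)$.
  \item[(ii)] $D_t(p)\ge\min\{U_x(p),Z_x(p)\}$ for every $x\in O_t$.
    Consequently, $|D_t(p)-D_t(q)|\le|p-q|$.
  \item[(iii)] If $D_t(k)\ge W$, then $O_t$ contains every word with $k$ zeros
    of the form $0^ay1^b$, where $y$ has length $W$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Part (i) holds because $O_0$ contains all words, $O_M$ contains only sorted
  ones, and $c_{t+1}$ maps $O_t$ into $O_{t+1}\subseteq O_t$.

  For (ii), let $x$ be the output of some extension on some input. If $x$ has
  fewer than $p$ zeros, change ones of the input to zeros until there are $p$.
  By monotonicity the new output $x'$ has
  $U_{x'}(p)=Z_{x'}(p)\ge Z_x(p)$. Otherwise, change zeros to ones until there
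  are $p$ zeros, obtaining $U_{x'}(p)\ge U_x(p)$. The second claim follows by
  applying the first, at $q$, to a word that attains $D_t(p)$.

  For (iii), let $x$ attain $D_t(k)$, and let $v=0^ay1^b$ have $k$ zeros, so
  that $a\ge k-W$. For $p\le k$ we have
  $U_v(p)\le\max\{0,W-(k-p)\}\le U_x(p)$. For $p\ge k$ we have
  $U_v(p)\le\max\{W,p-k\}\le U_x(p)$. So $v\preceq x$.\qed
\end{proof}

From now on $n$ is sufficiently large. Let $m$ be a power of two with
$\sqrt n\le m\le n/24$, and let $I=[\mu-2m,\mu+2m]$ be an interval of integers
contained in $[4m,n-4m]$. An \emph{endpoint} is a pair $(t,i)$ where $i$ is a
channel of $c_t$. It is \emph{charged to $I$} if
\[
  \mu-2m<i\le\mu+2m\qquad\text{and}\qquad
  \frac{m}{2\log n}\le D_t(i)\le8m .
\]

\begin{lemma}\label{lem:charge}
  At least $\Lambda(m)$ endpoints are charged to $I$.
\end{lemma}
\begin{proof}
  Suppose not. Let $\kappa$ be the power of two with
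  $\frac1{16}\log n<\kappa\le\frac18\log n$, and put $z=m/\kappa$ and
  $\delta=z/16$. These are integers, and $\delta\ge m/(2\log n)$.

  Let $t_0$ be the first time at which $\min_{p\in I}D_t(p)\le4m$. By
  Lemma~\ref{lem:disorder}, we have $4m\le D_{t_0}(p)\le8m$ for all $p\in I$.
  For $0\le s\le\kappa$, put $\rho_s=2m-sz\ge m$, and let $\tau_s$ be the first
  time at which $D_t(p)\le\delta$ for some $p$ with $|p-\mu|\le\rho_s$. Then
  $t_0<\tau_0\le\tau_1\le\cdots\le\tau_\kappa\le M$. By
  Lemma~\ref{lem:disorder}(i), an endpoint $(t,i)$ is charged to $I$ whenever,
  for some $s$,
  \begin{equation}\label{eq:charged}
    t_0<t\le\tau_s\qquad\text{and}\qquad\mu-\rho_s<i\le\mu+\rho_s .
  \end{equation}
  We show that, for each $1\le s\le\kappa$, more than $m/2$ endpoints with
  $\tau_{s-1}<t\le\tau_s$ are charged. This gives more than
  $\kappa m/2>\Lambda(m)$ charged endpoints, which is the desired
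  contradiction.

  First we hold some ones in place until time $\tau_{s-1}$. Consider the window
  of channels $\mu-\rho_s<i\le\mu+\rho_{s-1}$. Its length $W$ is between $2m$
  and $4m$, and $z\ge8m/\log n\ge W/\log W$. By~\eqref{eq:charged}, fewer than
  $\Lambda(m)\le\Lambda(W)$ of the comparators $c_t$ with
  $t_0<t\le\tau_{s-1}$ lie inside this window. Apply Lemma~\ref{lem:hold} to
  them, and pad the resulting run. Its words have $k=\mu+\rho_s$ zeros, and the
  first one is in $O_{t_0}$ by Lemma~\ref{lem:disorder}(iii). Hence the last
  one, $x$, is in $O_{\tau_{s-1}}$. It is zero on all channels up to
  $\mu-\rho_s$, and
  \[
    U_x(\mu-m/2)\ge\frac{m/2}{4m}\,z-\frac z{32}>\delta .
  \]

  Now we let these ones retreat slowly. Starting with $q=\mu-m/2$, we maintain
  a word $x\in O_t$ and an integer $q$ with $U_x(q)>\delta$. Let $(i,j)$ be the
  next comparator. Unless $\mu-\rho_s<i\le q<j$, we just apply it, which does
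  not change $U_x(q)$. In the remaining case we insert $(i,q+1)$, apply
  $(i,j)$, and increase $q$ by one. This preserves the invariant. Indeed, if
  $x_{q+1}$ was $1$, then this new one makes up for the at most one that is
  lost. If it was $0$, then the insertion leaves a zero on channel $i$, and
  $(i,j)$ does nothing.

  As long as at most $m/2$ comparators after time $\tau_{s-1}$ have used a
  channel in $(\mu-\rho_s,\mu+\rho_s]$, we have $q\le\mu$. For
  $\mu\le p\le\mu+\rho_s=k$ we then have
  $Z_x(p)\ge U_x(p)\ge U_x(q)>\delta$, so $D_t(p)>\delta$ by
  Lemma~\ref{lem:disorder}(ii). The mirrored argument starts with $z$ zeros in
  the window $\mu-\rho_{s-1}<i\le\mu+\rho_s$. Under the same condition, it
  gives $D_t(p)>\delta$ for $\mu-\rho_s\le p\le\mu$. So by time $\tau_s$ more
  than $m/2$ such comparators must have occurred, and each has a charged
  endpoint by~\eqref{eq:charged}.\qed
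\end{proof}

\begin{theorem}\label{thm:lower}
  Every insertion-proof network on $n$ channels has size
  $\Omega\bigl(n(\log n/\log\log n)^2\bigr)$.
\end{theorem}
\begin{proof}
  There are $\Omega(\log n)$ powers of two $m$ with $\sqrt n\le m\le n/24$. For
  each of them, take the intervals $[4am,4(a+1)m]$ with
  $1\le a\le\lfloor n/(4m)\rfloor-2$. There are at least $n/(8m)$ of these, and
  no endpoint is charged to two of them. By Lemma~\ref{lem:charge}, each $m$
  thus accounts for $\Omega(n\log n/\log\log n)$ endpoints. An endpoint $(t,i)$
  is counted only if $D_t(i)/8\le m\le2D_t(i)\log n$, which holds for at most
  $\log\log n+5$ values of $m$. The network has $2M$ endpoints, and the bound
  follows.\qed
\end{proof}

\subsection{Optimal Depth}

A whole layer can be evaded at constant cost. The proof is the classical
argument that two permutations have bounded discrepancy (see~\cite{Spencer}).

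\begin{lemma}\label{lem:layer}
  For every layer there is a word $y$ that satisfies all its comparators and
  has $|U_y(p)-p/2|\le3/2$ for $0\le p\le n$.
\end{lemma}
\begin{proof}
  Order the comparators $(i,j)$ by $i$, and match the first with the second,
  the third with the fourth, and so on. Do the same after ordering them by $j$.
  The union of two matchings is bipartite, so we can give each comparator a bit
  in such a way that matched comparators get different bits. Write this bit on
  both channels of the comparator, and fill the unused channels alternately
  with $0$ and $1$. In any prefix, each of the three kinds of channel (first,
  second and unused) contributes at most $1$ to the difference between the
  numbers of ones and zeros.\qed
\end{proof}

\begin{theorem}\label{thm:depth}
  A network of depth $d\ge1$ on $n\ge12d+4$ channels can be made to fail on
  some input by inserting at most $6d^2+2d$ comparators, none of them inside a
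  layer. The optimal depth of an insertion-proof network on $n$ channels is
  between $(n-3)/12$ and $n$.
\end{theorem}
\begin{proof}
  For the first claim we may assume $n=12d+4$, by padding. Apply
  Lemma~\ref{lem:repair} with $y^0=1010\ldots10$, using the word from
  Lemma~\ref{lem:layer} throughout each layer. Then $V\le2+3(d-1)$. The
  resulting run has $k=6d+2$ zeros, and its last word has
  $U(k)\ge k/2-3/2-V>0$, so it is not sorted. The run changes only at the start
  of a layer, and by Lemma~\ref{lem:runs} each change takes at most $6d+2$
  comparators.

  The lower bound on the depth follows. The upper bound is attained by the
  odd-even transposition network~\cite{Knuth}, which has at most $n$ layers and
  is insertion-proof by Lemma~\ref{lem:deBruijn}.\qed
\end{proof}

In particular, for large $n$, a sorting network of depth $O(\log n)$ is broken
by $O(\log^2n)$ insertions. This quadratic relation is close to the best
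possible.

\begin{theorem}\label{thm:budget}
  Let $1\le t\le n^2$. The optimal depth of a network on $n$ channels that
  sorts after any insertion of at most $t$ comparators is $\Omega(\sqrt t)$ and
  $O(\sqrt t\log n)$.
\end{theorem}
\begin{proof}
  By Theorem~\ref{thm:depth}, such a network has $n<12d+4$ or $t<6d^2+2d$,
  which gives the lower bound.

  For the upper bound, let $r=\lceil\sqrt t\rceil$, and start with $r$ copies
  of a sorting network of depth $O(\log n)$, which exists by~\cite{AKS}. Some
  copy receives at most $r$ insertions. An inserted comparator changes at most
  two bits, and no comparator increases the Hamming distance between two words.
  So the word leaving that copy differs from the sorted one in at most $2r$
  bits. If it has $k$ zeros, this means that $U(k)\le r$. It now suffices to
  append $r$ copies of a network $B$ of depth $O(\log n)$, every run of which
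  decreases $U(k)$ unless it is already $0$.

  The network $B$ has a stage for each $w=2^{\lambda-1},\ldots,2,1$, followed
  by a second stage for $w=1$. The stage for $w$ consists of two layers: the
  flips $\Phi(p,w)$ for the odd multiples $p$ of $w$, and then those for the
  even multiples. Suppose that $U(k)=u>0$ throughout a run of $B$. We claim
  that, after the stage for $w$, we have $U(p)<u$ for all multiples $p\le k-w$
  of $w$. For $w=2^\lambda$ this holds from the start, as $p\le0$. Assume it
  for $2w$, and let $q$ be the largest multiple of $2w$ with $q\le k-2w$. Then
  $U(q)<u$, and the only new cases are $p=q+w$ and possibly $p=q+2w$. Their
  flips occur in this order, and $U(p+w)\le u$, so Lemma~\ref{lem:flip} proves
  the claim.

  Before the final stage we therefore have $U(k-1)<u$. By~\eqref{eq:UZ},
  Lemma~\ref{lem:flip} also holds for $Z$, and the symmetric argument gives
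  $Z(k+1)<u$. As $U(k)=Z(k)=u$, all later words have $x_k=1$ and $x_{k+1}=0$.
  But the final stage contains the comparator $(k,k+1)$, a contradiction.\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Saturation and co-saturation identify comparators that can safely be added to a
given network. We have studied the networks to which any comparators can safely
be added. Their optimal depth is linear, as for networks of adjacent
comparators. Their optimal size is within a polylogarithmic factor of linear,
and yet asymptotically larger than that of ordinary sorting networks.

The optimal size is not fully determined: Theorems~\ref{thm:upper}
and~\ref{thm:lower} are a factor of order $\log n\,(\log\log n)^2$ apart.
Likewise, a factor of $\log n$ remains in Theorem~\ref{thm:budget}. We have not
optimized constants, and the bound of Theorem~\ref{thm:upper} improves on
$n(n-1)/2$ only for very large $n$. For small $n$, Lemma~\ref{lem:runs} turns
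the condition of being insertion-proof into a reachability problem on $2^n$
words, so that optimal networks can be sought by the SAT-based methods
of~\cite{BZ,EndGame}.

\begin{thebibliography}{13}

\bibitem{AKS}
Ajtai, M., Koml\'os, J., Szemer\'edi, E.: Sorting in $c\log n$ parallel steps.
Combinatorica 3(1), 1--19 (1983)

\bibitem{deBruijn}
de Bruijn, N.G.: Sorting by means of swappings. Discrete Mathematics 9,
333--339 (1974)

\bibitem{BZ}
Bundala, D., Z\'avodn\'y, J.: Optimal sorting networks. In: LATA 2014. LNCS,
vol. 8370, pp. 236--247. Springer (2014)

\bibitem{BackAgain}
Codish, M., Cruz-Filipe, L., Ehlers, T., M\"uller, M., Schneider-Kamp, P.:
Sorting networks: to the end and back again. arXiv:1507.01428 (2015)

\bibitem{EndGame}
Codish, M., Cruz-Filipe, L., Schneider-Kamp, P.: Sorting networks: the end
game. arXiv:1411.6408 (2014)

\bibitem{DPRS}
Dowd, M., Perl, Y., Rudolph, L., Saks, M.: The periodic balanced sorting
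network. Journal of the ACM 36(4), 738--757 (1989)

\bibitem{Knuth}
Knuth, D.E.: The Art of Computer Programming, Volume 3: Sorting and Searching,
2nd edn. Addison-Wesley (1998)

\bibitem{LMP}
Leighton, T., Ma, Y., Plaxton, C.G.: Breaking the $\Theta(n\log^2n)$ barrier
for sorting with faults. Journal of Computer and System Sciences 54(2),
265--304 (1997)

\bibitem{PD}
P\u{a}tra\c{s}cu, M., Demaine, E.D.: Logarithmic lower bounds in the cell-probe
model. SIAM Journal on Computing 35(4), 932--963 (2006)

\bibitem{Piotrow}
Piotr\'ow, M.: Depth optimal sorting networks resistant to $k$ passive faults.
SIAM Journal on Computing 33(6), 1484--1512 (2004)

\bibitem{PF}
Pippenger, N., Fischer, M.J.: Relations among complexity measures. Journal of
the ACM 26(2), 361--381 (1979)

\bibitem{Spencer}
Spencer, J.: Ten Lectures on the Probabilistic Method. SIAM (1987)

\bibitem{YaoYao}
Yao, A.C., Yao, F.F.: On fault-tolerant networks for sorting. SIAM Journal on
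Computing 14(1), 120--128 (1985)

\end{thebibliography}

\end{document}
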